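# Rapid mixing on linear extensions without path coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bubley and Dyer showed that their adjacent-transposition Markov chain on the linear extensions of any partial order with $n\ge 2$ elements is within variation distance $\varepsilon$ of uniform after $\lceil \frac16(n^3-n)\ln(n^2/(4\varepsilon))\rceil$ steps. We give a short, self-contained proof of exactly this bound. The key observation is that rejecting an illegal move is a sorting operation, and sorting cannot increase Spearman's footrule. This removes the partial order from the analysis, and leaves only the calculation of the expected position of one element after one step.

## 1. Introduction

Let $P=(N,\prec)$ be a strict partial order on a set of $n\ge2$ elements. We identify a total order of $N$ with the bijection $X:N\to\{1,\dots,n\}$ giving the position of each element. It is a *linear extension* of $P$ if $X(a)<X(b)$ whenever $a\prec b$. We write $\Omega$ for the set of linear extensions.

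Computing $|\Omega|$ is $\#P$-complete [2], but it can be estimated from nearly uniform samples. Polynomial-time sampling was first obtained from the volume algorithm of Dyer, Frieze and Kannan [5]. Karzanov and Khachiyan [10] then proved, by geometric arguments, the rapid mixing of a chain which exchanges neighbouring incomparable elements.

Bubley and Dyer [4] made exchanges near the middle of the order more frequent, and proved the bound quoted in the abstract by path coupling [3]. They join two states by a shortest sequence of transpositions of arbitrary width, and follow each link through one step, distinguishing cases by where the move falls and where it is blocked. An appendix identifies the resulting path metric with Spearman's footrule. The expositions of Jerrum [9] and Guruswami [6] also use this path coupling. The appendix can be avoided at the price of a slightly weaker bound, but the path metric and the case analysis remain.

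Wilson [14] added weights to this argument, and obtained mixing time $O(n^3\log n)$ for the Karzanov–Khachiyan chain itself. Huber [7,8] obtained exact samples in expected time of the same order. He couples the chain to an auxiliary bounding chain, again treating blocked moves case by case. Recently Wang [13] used optimal transport to show that a different chain, random-to-random insertion, mixes in $O(n\log n)$ steps.

In this paper we prove the theorem of Bubley and Dyer, for the same chain and with the same constants, by coupling two arbitrary states directly. We split a step into a *proposal*, which ignores $P$, and a possible *rejection*. Proposals contract the footrule in expectation by an exact factor, and rejections never increase it. No path metric, auxiliary chain or classification of blocked moves is needed. The proof is complete by the end of Section 3.

The ingredients are classical. The quadratic weights and the choice of the footrule come from [4]. The coupling of proposals is Aldous's coupling for shuffling an unconstrained deck [1], in the form given in [12, Section 16.1], and Huber's rule for reversing a coin is a close relative. Comparators are borrowed from sorting networks [11]. Our contribution is to use them, in Lemma 3, to pass from the unconstrained deck to every partial order. We have not seen this done before, although Wang's treatment of blocked moves as reflections in the order polytope is related in spirit.

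## 2. Notation and preliminaries

Let $f$ be a probability distribution on $\{1,\dots,n-1\}$, and put $f(0)=f(n)=0$. The chain $\mathcal M_f$ moves from $X\in\Omega$ to $X'\in\Omega$ as follows.

1. *Proposal.* Draw $p$ from $f$ and, independently, a fair coin $c\in\{0,1\}$. If $c=1$, form $X^*$ from $X$ by exchanging the elements in positions $p$ and $p+1$. If $c=0$, let $X^*=X$.
2. *Rejection.* If $X^*\notin\Omega$, let $X'=X$. Otherwise let $X'=X^*$.

The transition matrix is symmetric, so the uniform distribution $U$ on $\Omega$ is stationary. We write $\mu_t$ for the distribution of the state $X_t$ at time $t$. The Karzanov–Khachiyan chain has $f$ uniform. The Bubley–Dyer chain is $\mathcal M_F$, where
$$F(i)=\frac{i(n-i)}{K},\qquad K=\sum_{i=1}^{n-1}i(n-i)=\frac{n^3-n}{6}.$$

*Spearman's footrule* is defined for any two total orders, whether or not they lie in $\Omega$, by
$$\delta(X,Y)=\frac12\sum_{a\in N}|X(a)-Y(a)|.$$
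Distinct orders disagree on at least two elements. Also, each term may be bounded by the triangle inequality through the midpoint $(n+1)/2$. Hence
$$1\le\delta(X,Y)\le\sum_{i=1}^n\Bigl|i-\frac{n+1}2\Bigr|=\Bigl\lfloor\frac{n^2}4\Bigr\rfloor\qquad(X\ne Y).\tag{1}$$

We use the usual coupling inequality for the total variation distance $d_{\rm TV}$.

**Lemma 1.** *If $(X_t)$ and $(Y_t)$ are copies of $\mathcal M_f$ on a common probability space, and $Y_0$ has distribution $U$, then $d_{\rm TV}(\mu_t,U)\le\mathbf P(X_t\ne Y_t)$.*

**Proof.** Since $Y_t$ has distribution $U$, every $A\subseteq\Omega$ satisfies $\mu_t(A)-U(A)\le\mathbf P(X_t\in A,\ Y_t\notin A)$. □

## 3. The coupling

Given $X,Y\in\Omega$, use the same $p$ for both. If some element $a$ has $\{X(a),Y(a)\}=\{p,p+1\}$, give $X$ and $Y$ opposite coins. Otherwise give them the same coin. Conditional on $p$, each coin is fair, so each state makes a step of $\mathcal M_f$.

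**Lemma 2** (Proposals). *For $f=F$, this coupling satisfies $\mathbf E\,\delta(X^*,Y^*)=(1-1/K)\,\delta(X,Y)$.*

**Proof.** Fix an element $a$, and suppose by symmetry that $X(a)\le Y(a)$. We claim that its two positions never cross:
$$X^*(a)\le Y^*(a).\tag{2}$$
If either position lies outside $\{p,p+1\}$, that position stays fixed, and the other can move only within $\{p,p+1\}$, so (2) holds. If both lie in $\{p,p+1\}$, then $X^*(a)=Y^*(a)$. Indeed, if they differ, the coins are opposite. If they agree, no element can have the pair of positions $\{p,p+1\}$, so the coins are the same.

The proposal moves an element in position $i$ to the right with probability $F(i)/2$, and to the left with probability $F(i-1)/2$. Since $F(i)-F(i-1)=(n+1-2i)/K$ for $1\le i\le n$,
$$\mathbf E X^*(a)=\Bigl(1-\frac1K\Bigr)X(a)+\frac{n+1}{2K},\tag{3}$$
and likewise for $Y$. By (2) and (3),
$$\mathbf E|Y^*(a)-X^*(a)|=\mathbf EY^*(a)-\mathbf EX^*(a)=\Bigl(1-\frac1K\Bigr)|Y(a)-X(a)|.$$
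Now sum over $a$. □

The partial order enters only in the next lemma, which involves no probability.

**Lemma 3** (Rejections). *For all $X,Y\in\Omega$ and all proposals $X^*,Y^*$ from them, $\delta(X',Y')\le\delta(X^*,Y^*)$.*

**Proof.** For $a\prec b$, let the *comparator* $C_{ab}$ act on total orders by exchanging $a$ and $b$ if $b$ comes before $a$, and doing nothing otherwise.

Applying $C_{ab}$ to two orders cannot increase their distance. If it changes both or neither, the distance is unaltered. If it changes just one, the assertion is the rearrangement inequality
$$|x-y|+|x'-y'|\le|x-y'|+|x'-y|\qquad(x\le x',\ y\le y').\tag{4}$$
To check (4), assume by symmetry that $x\le y$. Then $|x-y'|-|x-y|=y'-y\ge|x'-y'|-|x'-y|$.

Let $\Phi$ apply all the comparators $C_{ab}$, $a\prec b$, once each in some fixed sequence. Then $\Phi$ does not increase $\delta$, so it suffices to show that $\Phi(X^*)=X'$, and similarly $\Phi(Y^*)=Y'$.

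If $X^*\in\Omega$, no comparator changes it. Otherwise $X^*$ violates exactly one relation $a\prec b$, since an adjacent exchange reverses only one pair. The comparators before $C_{ab}$ then fix $X^*$, $C_{ab}$ turns it into $X$, and those after it fix $X$. In both cases the result is $X'$. □

**Theorem 1** (Bubley and Dyer [4]). *For every partial order on $n\ge2$ elements, every initial state and every $t\ge0$, the chain $\mathcal M_F$ satisfies*
$$d_{\rm TV}(\mu_t,U)\le\lfloor n^2/4\rfloor\,(1-1/K)^t.$$
*In particular, for $0<\varepsilon<1$, we have $d_{\rm TV}(\mu_t,U)\le\varepsilon$ whenever*
$$t\ge\Bigl\lceil\frac{n^3-n}{6}\,\ln\frac{n^2}{4\varepsilon}\Bigr\rceil.$$

**Proof.** Draw $Y_0$ from $U$, and use the coupling at every step. By Lemmas 2 and 3, each step multiplies $\mathbf E\,\delta(X_t,Y_t)$ by at most $1-1/K$. Lemma 1 and (1) give
$$d_{\rm TV}(\mu_t,U)\le\mathbf P(X_t\ne Y_t)\le\mathbf E\,\delta(X_t,Y_t)\le\lfloor n^2/4\rfloor(1-1/K)^t.$$
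The last expression is at most $\frac14n^2e^{-t/K}$, which yields the second statement. □

## 4. Lower bounds and related chains

The factor $1-1/K$ cannot be improved in general. Suppose some element $a$ is comparable with no other. A proposal which moves $a$ is then never rejected. So, by (3), the function $\varphi(X)=X(a)-(n+1)/2$ satisfies $\mathbf E\varphi(X')=(1-1/K)\varphi(X)$. By stationarity, $\varphi$ has mean zero under $U$. Its values lie in an interval of length $n-1$, and it equals $(n-1)/2$ when $a$ is last. Starting from such a state, we therefore have
$$d_{\rm TV}(\mu_t,U)\ge\tfrac12(1-1/K)^t.$$

The proof also applies to the Karzanov–Khachiyan chain, once positions are rescaled. Following Wilson's use of sinusoidal weights [14], put
$$h(i)=-\cos\frac{\pi(i-\frac12)}{n},\qquad\delta_h(X,Y)=\frac12\sum_{a\in N}\bigl|h(X(a))-h(Y(a))\bigr|.$$
Since $h$ is increasing on $\{1,\dots,n\}$, the proof of Lemma 3 holds for $\delta_h$. The non-crossing property (2) does not depend on $f$. For uniform $f$, the identities $h(0)=h(1)$, $h(n+1)=h(n)$ and $h(i-1)+h(i+1)=2\cos(\pi/n)h(i)$ replace (3) by
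$$\mathbf E\,h(X^*(a))=\lambda\,h(X(a)),\qquad\lambda=1-\frac{1-\cos(\pi/n)}{n-1}\le1-\frac2{n^3}.$$
Thus each step multiplies the expectation of $\delta_h$ by at most $\lambda$.

For $1\le i<n$, we have $h(i+1)-h(i)=2\sin(\pi i/n)\sin(\pi/(2n))\ge4/n^2$. Hence $4/n^2\le\delta_h\le n$ for distinct orders, and this chain satisfies
$$d_{\rm TV}(\mu_t,U)\le\tfrac14n^3e^{-2t/n^3}.$$
This recovers Wilson's order $O(n^3\log n)$, though with a larger constant than his.

## 5. Conclusions

The Bubley–Dyer bound follows from a one-step calculation for an unconstrained deck of cards, together with the two-term rearrangement inequality. The partial order does not affect the bound because a single nonexpansive map performs every rejection.

## Appendix A. The footrule as a transposition distance

Nothing above depends on this appendix. For completeness, we also give a short proof of the metric identity in the appendix of [4]. We look for the same kind of transposition as is used there, but find it without considering cycles. An exchange of the elements in positions $i<j$ has *width* $j-i$.

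**Theorem 2** (Bubley and Dyer [4]). *For $X,Y\in\Omega$, the least total width of a sequence of exchanges leading from $X$ to $Y$ within $\Omega$ is $\delta(X,Y)$.*

**Proof.** An exchange of width $w$ joins two orders at distance $w$, so every such sequence has total width at least $\delta(X,Y)$.

Conversely, let $X\ne Y$. Call $a$ *early* if $X(a)<Y(a)$, *late* if $X(a)>Y(a)$, and *settled* otherwise. Reading along $X$, the first unsettled element is early and the last is late. So there are an early $a$ in position $i$ and a late $b$ in position $j>i$ with only settled elements between them. These elements fill the positions between $i$ and $j$ in $Y$ too, so $Y(a)\ge j$ and $Y(b)\le i$.

Exchanging $a$ and $b$ therefore reduces the distance to $Y$ by exactly $j-i$. Every pair reversed by this exchange ends up ordered as in $Y$, so the new order lies in $\Omega$. Induction on $\delta(X,Y)$ completes the proof. □
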